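# Binary Voting with Abstentions: An Analysis of Unbiased Aggregation on Arbitrary Agendas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies voting on logically interdependent binary issues, when individual opinions are consistent and deductively closed and both individuals and the group may abstain. For every finite agenda of contingent issues and every finite electorate, it determines all aggregators that are unbiased and collectively rational. Unanimity, monotonicity, neutrality and anonymity are not assumed. It then identifies the anonymous and responsive ones that abstain least, which extends Christoff and Grossi's characterization of majority beyond quota rules and simple agendas. It finally shows that, if outcomes need only be consistent, an explicit margin rule is the unique most decisive aggregator that is anonymous, uniform, unbiased and monotonic.

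## 1 Introduction

In liquid democracy, a voter whose delegation runs into a cycle casts no vote. For this reason Christoff and Grossi [3] base their analysis of that system on binary aggregation with abstentions. Their characterization theorem [3, Theorem 1] singles out majority as the uniform and symmetric quota rule that abstains on the fewest profiles. They also show that majority is collectively rational on simple agendas.

This leaves open how majority compares with rules of a different shape, and what should replace it on other agendas. We answer both questions for aggregators that are *unbiased*, in the sense that reversing the votes on an issue reverses the outcome on it. The answers follow from a complete list of the unbiased and rational aggregators of any agenda.

**Context.** The characterization in [3] descends from May's theorem [13]. Quota rules were studied by Dietrich and List [4] for complete opinions. Terzopoulou [15] characterized several classes of them for incomplete opinions, and her framework includes rules based on margins.

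Under independence and unanimity, Dietrich and List [5] and Dokow and Holzman [8] showed that rational aggregation with abstentions is oligarchic on sufficiently connected agendas. The special roles of simple and of affine agendas are known from Nehring and Puppe [14] and from Dokow and Holzman [7].

The closest result to ours is by Dietrich and List [6]. Without assuming unanimity, they showed that under certain agenda conditions an unbiased aggregator with complete and consistent inputs and outputs depends on a single voter. Also without unanimity, Filmus [10, 11] gave criteria for a constraint to admit only trivial independent aggregators, and listed the aggregators of symmetric Boolean constraints on complete opinions. Our classification allows abstention and gives an explicit list for every agenda.

**Outline.** Section 2 fixes the framework. Section 3 presents the classification (Theorem 1) and the resulting characterization of the most decisive anonymous aggregators (Theorem 2). Section 4 draws a consequence for delegation cycles, and then weakens collective rationality to consistency (Theorems 3 and 4). Section 5 concludes. Proofs are collected in the appendix.

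## 2 Binary Aggregation

We use the framework of [3], but write $1$, $-1$ and $0$ for acceptance, rejection and abstention. Vectors are multiplied and compared coordinatewise, and $\mathbf 1$ is the all-ones vector.

### 2.1 Opinions and Circuits

Let $N=\{1,\dots,n\}$ be the set of voters and $P$ a finite non-empty set of issues. Let $X\subseteq\{\pm1\}^P$ be the set of models of an integrity constraint $\gamma$. Throughout, every issue is *contingent*: it takes both values in $X$.

An *opinion* is a vector in $\{-1,0,1\}^P$. The *meet* $\sqcap$ of some opinions takes their common value where they all agree, and is $0$ elsewhere. The consistent and deductively closed opinions are exactly the meets of non-empty subsets of $X$. We denote their set by $D$.

For $T\subseteq P$, let $X_T$ and $D_T$ be the projections of $X$ and $D$ to $T$. Then $D_T$ consists of the meets of non-empty subsets of $X_T$.

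A *circuit* is a minimally $\gamma$-inconsistent set of literals on distinct issues. We write it as a vector $c\in\{\pm1\}^T$, and call $T$ its *support* and $|T|\ge2$ its *size*. Let $c[r]$ be $c$ with coordinate $r$ reversed. Then $c$ is a circuit if and only if $c\notin X_T$ and $c[r]\in X_T$ for all $r\in T$. In particular, two circuits with the same support never differ in exactly one coordinate.

An opinion *triggers $c$ at $r$* if it agrees with $c$ on $T\setminus\{r\}$.

**Fact 1.** *A vector $u\in\{-1,0,1\}^U$, where $U\subseteq P$, belongs to $D_U$ if and only if $u_r=-c_r$ whenever $u$ triggers at $r$ a circuit $c$ whose support is contained in $U$.*

A circuit $c$ with support $T$ is a *parity circuit* if $X_T=\{v:\prod_p v_p=-\prod_p c_p\}$. A parity circuit of size two expresses an equivalence between literals. Any other circuit of size two expresses a one-way implication.

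### 2.2 Blocks of an Agenda

Join two issues when they belong to the support of a common circuit. The connected components are called *blocks*. The sets $X$ and $D$ are the products of their projections to the blocks. A block, or the whole agenda, is *simple* if all its circuits have size two.

**Definition 1.** A block $B$ is:

- *trivial* if it is simple and has only parity circuits, that is, if $X_B=\{v,-v\}$ for some $v$;
- *implicative* if it is simple and not trivial;
- *affine* if it is not simple and has only parity circuits;
- *general* otherwise.

A *symmetry* of $B$ is a vector $\sigma\in\{\pm1\}^B$ such that $\sigma X_B=X_B$.

Symmetries preserve $D_B$. If multiplication by $\sigma$ maps every circuit in $B$ to a circuit, then it permutes the non-models, and so $\sigma$ is a symmetry.

### 2.3 Aggregators and Their Properties

A *profile* $\mathbf O\in D^N$ is a matrix with a row $O_i$ for each voter and a column $\mathbf O^p$ for each issue. By contingency, every vector in $\{-1,0,1\}^N$ occurs as the $p$-column of some profile. An *aggregator* is a map $F:D^N\to\{-1,0,1\}^P$.

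**Definition 2.** An aggregator $F$ is *unbiased* if, for all profiles and issues, $\mathbf O'^p=-\mathbf O^p$ implies $F(\mathbf O')_p=-F(\mathbf O)_p$.

This follows the verbal explanation of the axiom in [3]: acceptances and rejections are exchanged, and abstentions stay in place.

Two profiles with the same $p$-column can both be compared with a third one having the opposite column. Hence an unbiased aggregator is independent: $F(\mathbf O)_p=f_p(\mathbf O^p)$ for functions satisfying $f_p(-x)=-f_p(x)$. Each $f_p$ is determined by the set
$$W_p=\{x\in\{-1,0,1\}^N : f_p(x)=1\},$$
which does not contain the zero vector.

**Definition 3.** An unbiased aggregator is:

- *responsive* if every $W_p$ is non-empty;
- *anonymous* if every $f_p$ is invariant under all permutations of the voters;
- *monotonic* if every $f_p$ is non-decreasing;
- *uniform* if all the $f_p$ coincide;
- *consistent* if no outcome contains a circuit;
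- *rational* if every outcome belongs to $D$.

Its *undecisiveness* on $p$ is the number of profiles on which it abstains on $p$.

Replacing an issue by its negation leaves $f_p$ unchanged, since $f_p$ is odd. So we may *normalize* any one circuit to be $\mathbf 1$. By Fact 1, an unbiased $F$ is rational if and only if the following holds for every circuit, once normalized, and every $r$ in its support $T$:

> **(R)** If the columns $(x^p)_{p\in T}$ have all their rows in $D_T$, and $x^p\in W_p$ for all $p\ne r$, then $-x^r\in W_r$.

**Example 1.** *Majority* is $\mathsf{maj}(x)=\operatorname{sign}\sum_i x_i$. *Absolute unanimity* $\mathsf{un}$ returns $1$ at $\mathbf 1$, returns $-1$ at $-\mathbf 1$, and abstains otherwise. For odd $n$, *parity* is $\mathsf{par}(x)=\prod_i x_i$.

The quota rules of [3] accept or reject when a fixed proportion of the *non-abstaining* voters do so. The first claim of [3, Theorem 1] identifies them with the anonymous, independent, monotonic and responsive aggregators. One direction of that claim fails. For $n\ge2$, $\mathsf{un}$ has all four properties, yet it abstains at $(1,0,\dots,0)$, where every quota rule accepts.

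The optimality of majority asserted in that theorem is nevertheless correct. It follows from May's argument:

**Fact 2.** *If $F$ is anonymous and unbiased, then $f_p(x)=0$ whenever $\sum_i x_i=0$. If $f_p$ is also non-decreasing, then $f_p(x)\in\{0,\mathsf{maj}(x)\}$ for all $x$.*

## 3 Unbiased Rational Aggregators

### 3.1 Coset Rules

Outside simple blocks, only one family of responsive rules will be needed.

**Definition 4.** A *coset rule* on a block $B$ is given by a non-empty coalition $S\subseteq N$, a symmetry $\sigma_i$ of $B$ for each $i\in S$, and a subgroup $K$ of $\{\pm1\}^S$ with $-\mathbf 1\notin K$. For $p\in B$,
$$
f_p(x)=\begin{cases}
1&\text{if }(\sigma_i(p)\,x_i)_{i\in S}\in K,\\
-1&\text{if }(\sigma_i(p)\,x_i)_{i\in S}\in -K,\\
0&\text{otherwise.}
\end{cases}
$$
If $K=\{\mathbf 1\}$, the rule is a *signed oligarchy*. Its outcome on $B$ is then the meet of the opinions $\sigma_iO_i|_B$ for $i\in S$.

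We say that a single function $f_p$ has *type* $(S,K)$ if $S$ is non-empty, $K$ is a subgroup of $\{\pm1\}^S$, and
$$W_p=\{x: x|_S\in a^pK\}\quad\text{for some }a^p\in\{\pm1\}^S.$$
Oddness then gives $-\mathbf 1\notin K$.

The type is unique. Indeed, $S$ is the set of voters who abstain in no member of $W_p$, and a coset determines its subgroup.

If $f_p$ has a type and is non-decreasing, then $K=\{\mathbf 1\}$ and $a^p=\mathbf 1$. Otherwise an entry $-1$ on $S$ could be raised to $0$ without leaving $W_p$.

### 3.2 Classification

Two lemmas describe the effect of a single circuit.

**Lemma 1.** *Let $F$ be unbiased and rational, and let $c$ be a circuit with support $\{p,q\}$. Then $f_p=f_q$. If $c$ is not a parity circuit, this function is non-decreasing.*

**Lemma 2.** *Let $F$ be unbiased, responsive and rational, and let $c$ be a circuit with support $T$, where $|T|\ge3$. Then the functions $f_p$, $p\in T$, have a common type $(S,K)$. Moreover:*

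1. *if $K=\{\mathbf 1\}$, then $(a^p_i c_p)_{p\in T}$ is a circuit for every $i\in S$;*
2. *otherwise $c$ is a parity circuit and $\prod_{p\in T}a^p\in K$.*

Lemma 2 is the main step. The usual arguments [5, 8, 14] transfer winning coalitions between two issues of a circuit by placing unanimous votes on the others. Without unanimity, it is not even clear that winning columns for different issues fit into one profile. We show by induction that the smaller circuits supply columns that do.

**Theorem 1.** *Let $F$ be an unbiased aggregator, for any agenda and any number of voters.*

1. *If $F$ is responsive, then it is rational if and only if:*
   - *on each trivial block, the functions $f_p$ coincide;*
   - *on each implicative block, they coincide and are non-decreasing;*
   - *on each affine block, $F$ is a coset rule;*
   - *on each general block, $F$ is a signed oligarchy.*
2. *In general, let $Q=\{p:W_p\neq\emptyset\}$. Then $F$ is rational if and only if no circuit has exactly one issue outside $Q$, and $(f_p)_{p\in Q}$ satisfies the conditions of Claim 1 for the agenda with model set $X_Q$.*

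**Example 2.** For $\gamma=(p\wedge q)\to r$ there is one general block, whose only symmetry is $\mathbf 1$. The unbiased, responsive and rational aggregators are therefore the ordinary oligarchies.

For strict rankings of three alternatives, the symmetries are $\pm\mathbf 1$. Some oligarchs may then have their preferences counted in reverse.

For $\gamma=r\leftrightarrow(p\leftrightarrow q)$ the block is affine. The subgroup $K=\{(1,1,1),(-1,-1,1)\}$ gives the rule that follows voter 3 when voters 1 and 2 cast the same definite vote, and abstains otherwise.

The theorem also covers the setting in which individuals may not abstain.

**Corollary 1.** *The unbiased maps $X^N\to D$ are exactly the restrictions to $X^N$ of the rational aggregators in Theorem 1.*

If the group may not abstain either, a signed oligarchy must have a single member. On a general block this gives dependence on one voter, which is the conclusion of [6].

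### 3.3 Minimizing Undecisiveness

Let $\mathcal F$ be the class of anonymous, unbiased, responsive and rational aggregators. Define $F^\star$ by
$$
f^\star_p=\begin{cases}
\mathsf{maj}&\text{if the block of $p$ is simple,}\\
\mathsf{par}&\text{if the block of $p$ is affine and $n$ is odd,}\\
\mathsf{un}&\text{otherwise.}
\end{cases}
$$

**Theorem 2.** *For every agenda and every number of voters:*

1. *$F^\star\in\mathcal F$, and every $F\in\mathcal F$ abstains wherever $F^\star$ does. Hence $F^\star$ minimizes undecisiveness in $\mathcal F$ on all issues simultaneously.*
2. *An aggregator $F\in\mathcal F$ attains this minimum on all issues if and only if:*
   - *on each trivial block it abstains only on ties;*
   - *on each implicative block it is majority;*
   - *on each non-simple block it equals $\sigma F^\star$ for a symmetry $\sigma$ of that block.*
3. *Among the monotonic members of $\mathcal F$, the unique minimizer on all issues uses $\mathsf{maj}$ on simple blocks and $\mathsf{un}$ on all other blocks.*

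On simple agendas we obtain a characterization of majority that mentions neither quotas nor neutrality.

**Corollary 2.** *On a simple agenda, majority minimizes undecisiveness on all issues among the anonymous, unbiased and rational aggregators. It is the only monotonic minimizer. It is the only minimizer altogether if and only if no block is trivial.*

## 4 Analysis and Extensions

### 4.1 Delegation Cycles

The one man–one vote proxy aggregators of [3] first translate an individually rational proxy profile into a profile in $D^N$, and then apply an aggregator $F$. Voters whose delegation enters a cycle become abstainers.

Suppose $F\in\mathcal F$. Both $\mathsf{par}$ and $\mathsf{un}$ abstain as soon as one voter does. By Theorem 2, a single delegation cycle on an issue in a non-simple block therefore forces the group to abstain on that issue. This motivates asking less of the collective opinion.

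### 4.2 Consistency without Closure

Individual opinions remain in $D$, but we now require only that outcomes be consistent.

For $n\ge3$ and a non-simple agenda, none of the quota rules of [3] meets even this requirement. Take three issues $p,q,r$ of a circuit $c$, and divide the voters into three non-empty groups holding $c[p]\sqcap c[q]$, $c[q]\sqcap c[r]$ and $c[p]\sqcap c[r]$ on its support. Every literal of $c$ has a supporter and no opponent, so every quota rule adopts all of them.

Let $k$ be the largest size of a circuit, with $k=2$ if there is none. Define the *margin rule*, applied to every issue, by
$$
\mathsf{mar}_k(x)=\begin{cases}
\mathsf{maj}(x)&\text{if }\left|\sum_i x_i\right|>\left(1-\frac2k\right)n,\\
0&\text{otherwise.}
\end{cases}
$$
For $k=2$ this is majority. When nobody abstains, it is the familiar supermajority rule with threshold $(k-1)/k$, and its consistency follows from the same counting argument (cf. [4]). The content of the next theorem is that this treatment of abstentions is optimal.

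**Theorem 3.** *For every agenda and every number of voters, $\mathsf{mar}_k$ is anonymous, uniform, unbiased, monotonic and consistent. Every aggregator with these five properties satisfies $f_p(x)\in\{0,\mathsf{mar}_k(x)\}$ for all $p$ and $x$. Hence $\mathsf{mar}_k$ is the unique one among them that minimizes undecisiveness.*

### 4.3 Equitable Aggregators

Following Bartholdi et al. [1], call a function of the votes *equitable* if it is invariant under some transitive group of permutations of $N$. This is weaker than anonymity. It admits, for example, voting in districts of equal size.

Let the votes on an issue be drawn independently from a distribution $\nu$ on $\{-1,0,1\}$ with mean $\mu$. If $|\mu|>1-2/k$, the margin rule decides with probability tending to one, by the law of large numbers. Equitable rules cannot lower this threshold.

**Theorem 4.** *Suppose $\nu$ has full support and $|\mu|<1-2/k$. There is $\eta>0$, depending only on $\nu$ and $k$, such that every uniform, unbiased, monotonic and consistent aggregator with an equitable function $f$ satisfies*
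$$\Pr_{x\sim\nu^n}[f(x)\ne0]\le 2(k-1)\,n^{-\eta}.$$

The proof uses the sharp-threshold argument of Friedgut and Kalai [12], in the way Ellis and Narayanan [9] used it for symmetric intersecting families.

## 5 Conclusions

The paper has listed the unbiased and rational aggregators of every agenda of contingent issues (Theorem 1). Among the anonymous and responsive ones, undecisiveness is minimized by majority, parity or absolute unanimity, depending on the block and on the parity of $n$ (Theorem 2). When only consistency is required, the margin rule is optimal among anonymous, uniform, unbiased and monotonic aggregators (Theorem 3). Its threshold remains asymptotically optimal when anonymity is weakened to equitability (Theorem 4). We have not classified consistent aggregators that are non-uniform or non-monotonic.

## Proofs

**Proof of Fact 1.** Necessity is immediate. Conversely, the condition prevents $u$ from containing a circuit, so $u$ is consistent. Suppose $u_r=0$ and $u$ entails a literal on $r$. Adding the opposite literal creates a circuit, which $u$ triggers at $r$. The condition then gives $u_r\neq0$, a contradiction. ∎

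**Proof of Fact 2.** If $\sum_i x_i=0$, then $-x$ is a permutation of $x$, so $f_p(x)=-f_p(x)$. If $\sum_i x_i>0$, then $x$ dominates a permutation of $-x$, so monotonicity gives $f_p(x)\ge-f_p(x)$. The remaining case follows by oddness. ∎

**Proof of Lemma 1.** Rename the issues so that $c=(1,-1)$. For this circuit, the condition of Fact 1 reads $u_p\le u_q$.

The rows $(1,1)$, $(-1,-1)$ and $(0,0)$ lie in $D_{\{p,q\}}$, so any column $x$ can be placed on both issues. Thus $f_p(x)\le f_q(x)$. Applying this to $-x$ gives equality.

If $c$ is not a parity circuit, then $(-1,1)\in X_{\{p,q\}}$, and $D_{\{p,q\}}$ contains every pair with $u_p\le u_q$. So $x\le y$ implies $f_p(x)\le f_q(y)=f_p(y)$. ∎

**Proof of Lemma 2.** We use induction on $|T|$ and normalize $c=\mathbf 1$. Call a circuit *short* if its support is a proper subset of $T$, and *full* if its support is $T$.

*Step 1: short circuits.* Every short circuit has at least two entries $-1$. Otherwise it would be a restriction of some $c[r]\in X_T$.

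No short circuit is a parity circuit. Indeed, take $q$ in its support $T'$ and $r\in T\setminus T'$. Then $c[q]$ and $c[r]$ restrict to members of $X_{T'}$ with opposite products.

Call $p\in T$ *bound* if it lies in the support of a short circuit, and *free* otherwise. Call a bound issue *pinned* if $f_p$ has a type $(S_p,\{\mathbf 1\})$. By the induction hypothesis and Lemma 1, every bound issue is pinned or has a non-decreasing $f_p$.

For bound $p$ define $b^p\in\{\pm1\}^N$ as follows. If $p$ is pinned, $b^p$ equals $a^p$ on $S_p$ and $1$ elsewhere. Otherwise $b^p=\mathbf 1$. In either case, $b^p=\mathbf 1$ whenever $f_p$ is non-decreasing.

For every voter $i$, the vector $(b^p_i)_p$ differs from every short circuit $d$ in at least two places:

- If $d$ has size two, then $d=(-1,-1)$. Both functions are non-decreasing, so both entries $b^p_i$ equal $1$.
- If $d$ is larger, its issues are pinned with a common coalition $S'$. For $i\notin S'$ all the relevant $b^p_i$ equal $1$, while $d$ has at least two entries $-1$. For $i\in S'$, the vector $(b^p_id_p)_p$ is a short circuit by induction, so it has at least two entries $-1$.

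Call a row $u$ *safe for $i$* if $u_p\in\{0,b^p_i\}$ for all bound $p$. It follows that a safe row triggers no short circuit.

*Step 2: combining winning columns.* For bound $p$, *trimming* a column $x\in W_p$ means replacing by $0$ each entry that differs from the corresponding entry of $b^p$. The result stays in $W_p$. For pinned $p$ only entries outside $S_p$ change, and for the other bound issues entries $-1$ are raised to $0$. For free $p$, trimming does nothing. Let $W'_p\subseteq W_p$ be the set of trimmed columns. It is non-empty by responsiveness.

Fix $r\in T$ and columns $x^p\in W'_p$ for $p\ne r$. Define their *completion* $y$ at $r$ as follows. If $(x^p_i)_{p\ne r}$ is the restriction of a full circuit $z$, which is then unique, put $y_i=z_r$. Otherwise put $y_i=0$. Note that $y_i=0$ whenever some $x^p_i=0$.

We claim that $y\in W_r$. Place $-y$ on issue $r$ and consider row $i$. In the first case it is $z[r]\in X_T$. In the second case it is safe for $i$, so it triggers no short circuit. Being $0$ at $r$, it could trigger a full circuit only at $r$, and the case assumption excludes this. So all rows lie in $D_T$ by Fact 1, and (R) gives $y\in W_r$.

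*Step 3: the coalition $S$.* Among all columns in all the sets $W'_p$, $p\in T$, choose one with a largest zero set $A$. Put $S=N\setminus A$, which is non-empty.

Include the chosen column in a completion at any other issue, and trim the result. Its zero set contains $A$, so it equals $A$. Hence every $W'_q$ contains a column $e^q$ with zero set exactly $A$.

Now take any $x\in W'_p$. Since $|T|\ge3$, we can choose $q,r$ with $p,q,r$ distinct. A trimmed completion at $r$ that uses $x$ and $e^q$ vanishes on $A$ and on the zero set of $x$. By maximality, $x$ has no zero on $S$. Applying this to the trimming of an arbitrary winning column gives:

> **(1)** Every $x\in W_p$ is non-zero throughout $S$. If $p$ is bound, then $x$ agrees with $b^p$ on $S$.

In particular, trimming changes nothing on $S$. Completions belong to $W_r$, so they too are non-zero on $S$. By their definition:

> **(2)** If $y$ is the completion of $(x^p)_{p\neq r}$ and $i\in S$, then the entries $(x^p_i)_{p\ne r}$ together with $y_i$ form a full circuit.

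*Step 4: the voters in $A$ are irrelevant.* Let $V_p=\{x|_S:x\in W_p\}\subseteq\{\pm1\}^S$. We show that $W_p=\{x:x|_S\in V_p\}$.

If $p$ is pinned, then (1) gives $S\subseteq S_p$, and $e^p\in W_p$ gives $S_p\subseteq S$. This proves the claim for $p$.

Otherwise take $w\in W'_p$ and any $w'$ that agrees with $w$ on $S$. If $p$ is bound, then $f_p$ is non-decreasing, so it suffices to treat the $w'$ that equals $-1$ on $A$.

Choose $r\ne p$. Let $y$ be the completion at $r$ of $w$ and the columns $e^q$ for $q\notin\{p,r\}$. There is at least one such $q$, so $y$ vanishes on $A$. Place $-w'$ on $p$, $y$ on $r$, and $e^q$ on the remaining issues.

- For $i\in S$, row $i$ is by (2) a full circuit with coordinate $p$ reversed. It therefore lies in $X_T$.
- For $i\in A$, row $i$ vanishes outside $p$. It is safe for $i$, because either $p$ is free or its entry is $1=b^p_i$. It has at least two zeros, so it triggers no full circuit either. It therefore lies in $D_T$.

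Now (R), applied at $p$, gives $w'\in W_p$.

*Step 5: the sets $V_p$.* Every member of $V_p$ is the restriction of a trimmed column. So (2) yields:

> **(3)** For every $r$ and all $v^p\in V_p$, $p\neq r$, there is $v^r\in V_r$ such that $(v^p_i)_{p\in T}$ is a full circuit for every $i\in S$.

If every $V_p$ is a singleton $\{a^p\}$, the common type is $(S,\{\mathbf 1\})$, and (3) gives the first alternative of the lemma.

Otherwise some voter $i\in S$ takes both signs in some $V_q$. For $r\ne q$, apply (3) twice, changing only $v^q$ so that its $i$-th entry is reversed. The two circuits obtained for voter $i$ differ at $q$ and agree outside $\{q,r\}$. They must therefore differ at $r$ as well. Thus $i$ takes both signs in every $V_r$.

By (3) again, for every $r$, every vector in $\{\pm1\}^{T\setminus\{r\}}$ extends to a full circuit. So each edge of the cube $\{\pm1\}^T$ has exactly one endpoint that is a circuit. Since $\mathbf 1$ is a circuit, the full circuits are exactly the vectors with product $1$. Their neighbours lie in $X_T$, so $c$ is a parity circuit.

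Statement (3) now says that $\prod_{p\ne r}V_p\subseteq V_r$ for every $r$. In particular we can choose $a^p\in V_p$ with $\prod_{p\in T}a^p=\mathbf 1$. The sets $K_p=a^pV_p$ contain $\mathbf 1$ and satisfy $\prod_{p\ne r}K_p\subseteq K_r$. Hence they all equal one set $K$. Since $|T|\ge3$, we have $KK\subseteq K$. So $K$ is a non-trivial subgroup and $V_p=a^pK$, which gives the second alternative. ∎

**Proof of Theorem 1.**

*Claim 1, left to right.* Let $B$ be a block. If $B$ is simple, Lemma 1 and connectedness show that its functions coincide. An implicative block contains a non-parity circuit, so its common function is non-decreasing.

Suppose $B$ is not simple. By Lemmas 1 and 2, connectedness and the uniqueness of types, all $f_p$ with $p\in B$ have a common type $(S,K)$. Put $\sigma_i=(a^p_i)_{p\in B}$ for $i\in S$. Then $F$ has the form in Definition 4. It remains to choose the representatives $a^p$ so that each $\sigma_i$ is a symmetry, and to show that $K$ is trivial unless $B$ is affine.

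Let $K=\{\mathbf 1\}$. By Lemma 2, $\sigma_i$ maps circuits of size at least three to circuits. For a circuit $c$ on $\{p,q\}$, Lemma 1 gives $a^p=a^q$. If $c$ is a parity circuit, both $c$ and $-c$ are circuits. If it is not, $f_p$ is non-decreasing and $a^p=\mathbf 1$. Hence $\sigma_i$ is a symmetry, and $F$ is a signed oligarchy on $B$.

Let $K\neq\{\mathbf 1\}$. No $f_p$ is then non-decreasing, so by the two lemmas every circuit in $B$ is a parity circuit. Thus $B$ is affine. For every circuit support $T$ we have $\prod_{p\in T}a^p\in K$. When $|T|=2$, this holds because the two cosets coincide.

View $\{\pm1\}^S$ as a vector space over the two-element field. Choose a complement $L$ of $K$, and take all representatives $a^p$ in $L$. Each of the above products then lies in $K\cap L=\{\mathbf 1\}$. So every $\sigma_i$ preserves the product of the coordinates on each circuit support. It therefore maps circuits to circuits and is a symmetry.

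*Claim 1, right to left.* It suffices to check each block.

- On a trivial block, $D_B=\{v,-v,0\}$. The rows are $x_iv$ for some $x\in\{-1,0,1\}^N$, and the outcome is $f(x)v\in D_B$.
- On an implicative block, rename any circuit as $(1,-1)$. Its columns satisfy $x\le y$, so $f(x)\le f(y)$, as Fact 1 requires.
- A signed oligarchy returns a meet of members of $D_B$, which lies in $D_B$.
- For a coset rule on an affine block, replace each $O_i|_B$ with $i\in S$ by $\sigma_iO_i|_B\in D_B$. We may thus assume that all $\sigma_i=\mathbf 1$. Take a normalized circuit, and columns as in (R). Each $i\in S$ has definite votes on $T\setminus\{r\}$, so closure gives $-x^r_i=\prod_{p\ne r}x^p_i$. Hence $-x^r|_S\in K$, and (R) holds.

*Claim 2.* The circuits of $X_Q$ are the circuits of $X$ with support in $Q$. If $F$ is rational, so is its restriction to $Q$, and Claim 1 applies to that restriction.

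The restriction attains every $v\in X_Q$ as an outcome. To see this, choose the rows on each block of $X_Q$ as follows:

- on a trivial block, take rows $x_iv$, where $f(x)=1$;
- on an implicative block, take all rows equal to $v$, noting that $f(\mathbf 1)=1$;
- on any other block, take rows $\sigma_iv$ for $i\in S$, and $v$ for the other voters.

If a circuit had exactly one issue $r$ outside $Q$, some outcome would therefore trigger it at $r$ while abstaining on $r$. This contradicts rationality.

Conversely, assume the stated conditions. Circuits with support in $Q$ satisfy the condition of Fact 1 by Claim 1. Every other circuit has at least two issues outside $Q$, so no outcome triggers it. ∎

**Proof of Corollary 1.** Restrictions clearly have the stated properties. Conversely, let $G:X^N\to D$ be unbiased. As in Section 2.3, it is given by odd functions $g_p$ on $\{\pm1\}^N$.

Define $F(\mathbf O)$ as the meet of all $G(v_1,\dots,v_n)$ with $v_i\in X$ extending $O_i$. Then $F$ is rational and extends $G$. Since $O_i$ is closed, its extensions take both values at $p$ whenever $O_i(p)=0$. Hence $F(\mathbf O)_p$ is the meet of the values of $g_p$ over all ways of replacing the zeros of $\mathbf O^p$ by signs. This is an odd function of $\mathbf O^p$, so $F$ is unbiased. ∎

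**Proof of Theorem 2.** Let $E=\{x\in\{\pm1\}^N:\prod_i x_i=1\}$. The rule $\mathsf{un}$ is the oligarchy of all voters. For odd $n$, $\mathsf{par}$ is the coset rule with $S=N$, $K=E$ and all $\sigma_i=\mathbf 1$. So $F^\star\in\mathcal F$ by Theorem 1.

Let $F\in\mathcal F$. On a simple block, $F$ abstains on ties by Fact 2, whereas majority abstains only on ties. If the common function is non-decreasing and abstains only on ties, it is majority, again by Fact 2. On an implicative block it is always non-decreasing, by Theorem 1.

On a non-simple block $B$, the functions have a common type $(S,K)$. By anonymity, $S=N$ and $K$ is invariant under permutations of the voters. There are two cases.

- If $K=\{\mathbf 1\}$, each $a^p$ is invariant under permutations and hence constant. So $f_p=\varepsilon_p\,\mathsf{un}$ with $\varepsilon_p=\pm1$.
- Otherwise $B$ is affine. Since $-\mathbf 1\notin K$, some member of $K$ has different entries at two voters $i$ and $j$. Multiplying it by its image under the transposition of $i$ and $j$ gives the vector that is $-1$ exactly at $i$ and $j$. The permutations of this vector generate $E$, which has index two. As $-\mathbf 1\notin K$, we get $K=E$ and $n$ odd. So $f_p=\varepsilon_p\,\mathsf{par}$ with $\varepsilon_p=\pm1$.

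In both cases the unanimous profile $v\in X_B$ has outcome $\varepsilon v$, so $\varepsilon$ is a symmetry.

For odd $n\ge3$, $\mathsf{par}$ decides on a strict superset of the columns on which $\mathsf{un}$ decides. For $n=1$ the two rules coincide. Since every column occurs in some profile, Claims 1 and 2 follow.

If $F$ is monotonic, then on a non-simple block $K=\{\mathbf 1\}$ and all $a^p=\mathbf 1$, so $F$ is $\mathsf{un}$ there. The aggregator in Claim 3 is monotonic, and belongs to $\mathcal F$ by Theorem 1. Together with the argument for simple blocks, this proves Claim 3. ∎

**Proof of Corollary 2.** Majority is rational by Theorem 1. By Fact 2 it is a minimizer, every minimizer abstains only on ties, and a monotonic minimizer is majority. In particular, minimizers are responsive. If no block is trivial, Theorem 2 gives uniqueness. If some block is trivial, using $-\mathsf{maj}$ on that block gives a second minimizer. ∎

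**Proof of Theorem 3.** The first four properties of $\mathsf{mar}_k$ are clear. For consistency, normalize a circuit with support $T$. By Fact 1, every $u\in D_T$ has an entry $-1$ or at least two zeros, so $\sum_{p\in T}u_p\le|T|-2$. In any profile, some column on $T$ therefore has sum at most $(1-2/|T|)n\le(1-2/k)n$. That issue is not accepted.

Now let $f$ be the function of any aggregator with the five properties. By Fact 2, $f(x)\in\{0,\mathsf{maj}(x)\}$, which settles the case $k=2$. Let $k\ge3$. By oddness, it suffices to exclude a column $x$ with $f(x)=1$ and $\sum_ix_i\le(1-2/k)n$.

Suppose such an $x$ has $b$ entries $-1$ and $s$ zeros. Then $2b+s\ge 2n/k$. Take a normalized circuit $c$ of size $k$ with support $T$, and choose $n$ rows in $D_T$ as follows.

- If $kb\ge n$, use only the rows $c[r]$, each at most $b$ times.
- Otherwise use each $c[r]$ exactly $b$ times. Run through $T$ cyclically, handing each of the remaining $n-kb$ voters the next two issues $q,r$, and give that voter the row $c[q]\sqcap c[r]$. Each column receives at most $\lceil 2(n-kb)/k\rceil\le s$ zeros.

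In both cases every column has at most $b$ entries $-1$ and at most $s$ zeros, so it dominates a permutation of $x$. By anonymity and monotonicity, all issues in $T$ are accepted. This contradicts consistency. Uniqueness follows because every column occurs in some profile. ∎

**Proof of Theorem 4.** For an event $W$ in a product probability space $\Omega^n$, let $I_i$ be the probability that membership in $W$ is not determined by the coordinates other than $i$. Bourgain, Kahn, Kalai, Katznelson and Linial [2] proved that, for an absolute constant $\kappa>0$,
$$\max_i I_i\ \ge\ \kappa\,\Pr[W]\,(1-\Pr[W])\,\frac{\log n}{n}.$$

Let $W=f^{-1}(1)$, which we may assume to be non-empty. Let $\delta_1$ be the point mass at $1$, and put $\nu_t=(1-t)\nu+t\delta_1$ and $g(t)=\nu_t^n(W)$. Choose $\tau\in(0,1)$ so that $\nu_\tau$ has mean $1-2/k$. Since the zero vector is not in $W$, we have $0<g<1$ on $[0,\tau]$.

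Write $\beta=\nu_\tau(-1)$ and $\zeta=\nu_\tau(0)$. The choice of $\tau$ gives $k\beta+k\zeta/2=1$. Take a normalized circuit $c$ of size $k$, and draw the voters' rows independently:

- with probability $k\beta$, take $c[r]$ for a uniformly random $r$;
- with probability $k\zeta/2$, take $c[q]\sqcap c[r]$ for a uniformly random pair $q\ne r$.

Each column has law $\nu_\tau^n$. By consistency, the $k$ columns never all lie in $W$. The union bound gives $g(\tau)\le1-1/k$.

Let $x^{i\to a}$ denote $x$ with its $i$-th entry replaced by $a$. Differentiating the product measure and using monotonicity gives
$$
g'(t)=\sum_i\mathbb E_{x\sim\nu_t^n,\ \xi\sim\nu}\left[1_W(x^{i\to1})-1_W(x^{i\to\xi})\right]\ \ge\ \nu(-1)\sum_iI_i,
$$
where the $I_i$ are taken under $\nu_t$. By equitability they are all equal. Hence $g'\ge\kappa\,\nu(-1)\,g(1-g)\log n$. Integrating the derivative of $\log\frac g{1-g}$ over $[0,\tau]$ yields
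$$
g(0)\le\frac{g(0)}{1-g(0)}\le(k-1)\,n^{-\kappa\nu(-1)\tau}.
$$
This bounds the probability of acceptance. By oddness, the same argument for the reflection of $\nu$ bounds the probability of rejection. Take $\eta$ to be the smaller of the two exponents. ∎
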